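# The Exact Query Complexity of Diameter Estimation under Weak-Strong Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many exact distance queries are needed to approximate the diameter of an $n$-point metric when a free weak oracle reports $\alpha$-approximate distances, each adversarially corrupted with probability $p<\frac12$. At the standard rate $p=\frac13$, the best previous algorithm has factor $2\alpha^2+1$ and makes $O(\log^2 n)$ strong queries, and every factor below $2\alpha^2$ is known to cost $\Omega(n)$ strong queries. We attain the optimal factor $2\alpha^2$ with **no strong queries**.

Our algorithm works for every $p<p^*=(3-\sqrt5)/2$, and this threshold is sharp: for $p\ge p^*$, every factor below $2\alpha^2+1$ costs $\Omega(n)$ strong queries. More generally, we find the strong-query complexity, up to constants, for every approximation factor, every $\alpha$ and every $p$. At $p=\frac13$ we also obtain the optimal factors achievable with polylogarithmically many strong queries for farthest pair ($2\alpha^2$), bipartite maximum ($2\alpha^2+1$) and certified 1-center ($\min\{3\alpha^2,2\alpha^2+2\}$).

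## 1 Introduction

The diameter of a data set fixes the scale for clustering and covering, and it signals the presence of outliers. It can also be determined by just two points, which a random sample will miss. When exact distances are costly, one would like to screen all points with a cheap proxy, even though the proxy is sometimes badly wrong.

Bateni et al. (2024) introduced a model for this situation, and Anonymous (2026) extended it to proxies with distortion $\alpha\ge1$. In the resulting *$\alpha$-weak-strong oracle* ($\alpha$-WSO) model, an $n$-point metric $(\mathcal X,d)$ is seen through two oracles.

- The **strong oracle** returns $d(x,y)$. These are the queries we count.
- The **weak oracle** returns a value $\mathcal{WO}_\alpha(x,y)\in[d(x,y)/\alpha,\ \alpha d(x,y)]$ unless the pair is corrupted, in which case an adversary picks the value. Pairs are corrupted independently with probability $p$, once and for all.

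Most work with these oracles concerns clustering and spanning trees (see Section A). The diameter $\Delta$ was studied by Anonymous (2026) at $p=\frac13$. Their Anchor-Median algorithm gives a $(2\alpha^2+1)$-approximation with $O(\log^2n)$ strong queries, and they show that factors below $2\alpha^2$ need $\Omega(n)$. The same gap remains for farthest pair and bipartite maximum. For certified 1-center their bounds are $2\alpha^2+2$ and $2\alpha^2$.

They also point out an obstacle to using the weak oracle alone. Both legs of a path $x\to t\to y$ are uncorrupted with probability only $\frac49$, so a median over such paths is unreliable.

> *What are the optimal approximation factors for these problems, and when is the strong oracle needed at all?*

## 2 Our Contributions

Throughout, let
$$\beta:=\alpha^2,\qquad \gamma:=1-2p,\qquad p^*:=\frac{3-\sqrt5}{2}\approx0.382 .$$
The number $p^*$ is the root of $(1-p)^2=p$ in $(0,1)$. Section B gives formal definitions. Our main result answers the question completely for the diameter.

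**Theorem 2.1 (Query complexity of the diameter).** *Fix $\alpha\ge1$, $p\in(0,\frac12)$, $c\ge1$ and $\eta\in(0,\frac13]$. For all large $n$, the number of strong queries necessary and sufficient to output $\hat\Delta\in[\Delta/c,\Delta]$ with probability at least $1-\eta$ is as follows.*

| Factor | $p<p^*$ | $p^*\le p<\frac12$ |
|---|---|---|
| $c<2$ | $\Theta(n^2)$ | $\Theta(n^2)$ |
| $2\le c<2\beta$ | $\Theta(n)$ | $\Theta(n)$ |
| $2\beta\le c<2\beta+1$ | $0$ | $\Theta(n)$ |
| $2\beta+1\le c<\min\{2\beta+2,3\beta\}$ | $0$ | $\Theta(\gamma^{-2}\log\frac1\eta)$ |
| $2\beta+2\le c<3\beta$ | $0$ | $\Theta(\gamma^{-1}\log\frac1\eta)$ |
| $c\ge3\beta$ | $0$ | $0$ |

*The constants in the two entries involving $\gamma$ are absolute.*

Some ranges are empty for small $\alpha$. The first two rows follow from Anonymous (2026) and the classical 2-approximation (Indyk, 1999). The other four rows are new.

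The algorithm rests on the observation that uncorrupted paths need not form a majority. Score each path $x\to t\to y$ by the *larger* of its two weak responses. If both legs are uncorrupted, the score is not too high, and this has probability $(1-p)^2$. The score can be too low only if the longer leg is corrupted, which has probability $p$. Any quantile strictly between $p$ and $(1-p)^2$ is therefore safe on both sides. At $p=\frac13$ we use the quantile $\frac7{18}$.

For $p\ge p^*$ no such quantile exists, and we show that no other method works either. We plant two points at distance $2\beta+1$ in a uniform metric so that their weak responses to all other points have exactly the joint law of pure noise.

The same tools close the other gaps at the standard corruption rate.

**Theorem 2.2 (Informal optimal factors; Sections 3.3 and 4.3).** *Let $p=\frac13$. Each factor marked optimal in Table 1 is attained with probability $1-n^{-3}$. Any smaller factor requires $\Omega(n)$ strong queries, or $\Omega(\sqrt n)$ for 1-center, even for success probability $\frac23$.*

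Table 1: Comparison with Anonymous (2026), whose algorithms all use $O(\log^2n)$ strong queries.

| Problem | Previous lower bound | Previous upper bound | Optimal factor | Our strong queries |
|---|---|---|---|---|
| Scalar diameter | $2\beta$ | $2\beta+1$ | $2\beta$ | $0$ |
| Farthest pair | $2\beta$ | $2\beta+1$ | $2\beta$ | $O(\log n)$ |
| Bipartite maximum (value or pair) | $2\beta$ | $2\beta+1$ | $2\beta+1$ | $O(\log n)$ |
| Certified 1-center, $\beta\le2$ | $2\beta$ | $2\beta+2$ | $3\beta$ | $0$ |
| Certified 1-center, $\beta>2$ | $2\beta$ | $2\beta+2$ | $2\beta+2$ | $O(\log n)$ |

Like Anchor-Median, these algorithms make $O(n\log n)$ weak queries. The quantile estimator takes $O(n^2\log n)$ time, whereas Anchor-Median runs in near-linear time. We claim optimal query *counts*, and a classification for all $p$, only for the scalar diameter.

## 3 Max-Rigidity

Anonymous (2026) use the term *Max-Rigidity* for the fact that one large distance forces many other distances to be large. This section shows that the weak oracle alone can exploit it.

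We rescale the weak oracle to $w:=\mathcal{WO}_\alpha/\alpha$ and call uncorrupted pairs *clean*. A clean pair $e$ satisfies
$$d(e)/\beta\le w(e)\le d(e).\tag{1}$$
Proofs for this section are in Section C.

### 3.1 A Two-Leg Estimator

Let $p<p^*$, so that $g:=(1-p)^2-p>0$. Set
$$m:=\lceil 8g^{-2}\ln(4n^2/\eta)\rceil,\qquad j:=\lceil(p+g/2)m\rceil,$$
and assume $n\ge m+2$. Fix any ordered set $S$ of $m+2$ *anchors*. For distinct $x,y$, let $S_{xy}$ consist of the first $m$ points of $S\setminus\{x,y\}$. For a weight $\kappa>0$, define
$$Q_\kappa(x,y):=\text{the $j$-th smallest of the scores }\max\{w(x,t),\,w(y,t)/\kappa\},\quad t\in S_{xy}.$$
We use $\kappa=1$ for the diameter and $\kappa=2$ for 1-center.

**Lemma 3.1 (Bounded quantile).** *Fix $\kappa>0$. With probability at least $1-\eta/2$, the following hold for all distinct $x,y$.*

*(i) $d(x,y)\le(1+\kappa)\beta\,Q_\kappa(x,y)$.*

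*(ii) At least $gm/4$ anchors $t\in S_{xy}$ satisfy $\max\{d(x,t),d(y,t)/\kappa\}\ge Q_\kappa(x,y)$.*

**Algorithm 1** (Anchor-Quantile)

1. Query $w(x,t)$ for all $x\in\mathcal X$ and $t\in S\setminus\{x\}$.
2. Compute $Q_1(x,y)$ for all distinct $x,y$.
3. Return $\hat\Delta:=\max_{x\ne y}Q_1(x,y)$.

**Theorem 3.2 (Optimal estimator without strong queries).** *Let $p<p^*$. Algorithm 1 is deterministic and makes at most $(m+2)n$ weak queries and no strong queries. With probability at least $1-\eta$,*
$$\frac{\Delta}{2\alpha^2}\le\hat\Delta\le\Delta .$$

### 3.2 Estimators for Every Corruption Rate

For general $p<\frac12$ we return to the medians of Bateni et al. (2024) and the three-leg path of Anonymous (2026). The additional observation is that a median bounds the distance from a point to a *constant fraction* of the space. The middle leg of the path can then be found by sampling a few pairs.

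Let $(U,V)$ be either $(\mathcal X,\mathcal X)$ or a partition of $\mathcal X$. Put $Y_x:=V\setminus\{x\}$ for $x\in U$, and $Y_x:=U\setminus\{x\}$ for $x\in V$. Let $r(x)$ be the $\lceil\gamma|Y_x|/8\rceil$-th smallest distance from $x$ to $Y_x$, and define
$$N(x):=\{t\in Y_x: d(x,t)\le r(x)\}.$$
These sets depend only on the metric.

Set $m':=\lceil32\gamma^{-2}\ln(8n/\eta)\rceil$ and assume $|U|,|V|>m'$. For each $x$, draw a uniform $m'$-subset $S_x\subseteq Y_x$, and let $M(x)$ be the median of $w(x,t)$ over $t\in S_x$. Put $M:=\max_xM(x)$.

**Lemma 3.3 (Medians control neighborhoods).** *With probability at least $1-\eta/4$, for every $x$ we have $r(x)\le\beta M(x)$, and at least $\gamma m'/4$ points $t\in S_x$ satisfy $d(x,t)\ge M(x)$.*

**Theorem 3.4 (Constant-query estimators).** *Let $p<\frac12$. Each of the following can be computed with probability at least $1-\eta$.*

*(i) A pair in $U\times V$ of length at least $\Delta_{\max}(U,V)/(2\beta+1)$, together with its length, using $O(\gamma^{-2}\log\frac1\eta)$ strong queries.*

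*(ii) A $(2\beta+2)$-approximation of $\Delta$, using $O(\gamma^{-1}\log\frac1\eta)$ strong queries.*

*(iii) A $3\beta$-approximation of $\Delta$, using no strong queries, provided $n\ge\lceil648\gamma^{-4}\ln(8/\eta)\rceil$.*

### 3.3 Applications

Theorem 3.4(i) already covers the bipartite problems. The other two objectives are handled as follows.

**Corollary 3.5 (Farthest pair and 1-center).** *Each of the following can be computed with probability at least $1-\eta$.*

*(i) For $p<p^*$, a pair of length at least $\Delta/(2\beta)$, using $O(g^{-1}\log\frac1\eta)$ strong queries.*

*(ii) For $p<p^*$, a certified $3\beta$-approximate 1-center, using no strong queries.*

*(iii) For $p<\frac12$, a certified $(2\beta+2)$-approximate 1-center, using $O(\gamma^{-1}\log\frac1\eta)$ strong queries.*

## 4 Lower Bounding Framework

The flagged families of Anonymous (2026) change one distance by more than a factor $\beta$. Their Lemma D.3 shows that such families cannot give a diameter barrier above $2\beta$. We change linearly many distances by more than this factor, and coordinate the corruptions that conceal them. Proofs for this section are in Section D. Throughout, $\eta\le\frac13$ and $n$ is large.

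### 4.1 Lower Bounding Meta-Theorem

Given a metric $d$ and an array $w$, call a pair *violating* if it fails (1). A random set of pairs is *$p$-random* if it contains each pair independently with probability $p$.

To treat boundary cases such as $p=p^*$, we give the adversary a few extra, well-spread corruptions. Call a random set $F$ of pairs *negligible* if there are $k,\sigma\ge0$ such that
$$|F|\le k,\qquad \Pr[J\subseteq F]\le\sigma^{|J|}\ \text{ for every nonempty }J,\qquad k\sigma\,\frac{1-p}{p}\le\frac1{500}.$$

**Definition 4.1 (Admissible instance).** *A random instance $(d,w)$ is* admissible *if there are a random variable $\omega$ that determines $d$, and random sets $C,F$, with two properties. First, every violating pair lies in $C\cup F$. Second, given $\omega$, the sets $C$ and $F$ are independent, $C$ is $p$-random, and $F$ is negligible.*

**Lemma 4.2 (Extra corruptions).** *If an $\alpha$-WSO algorithm has error probability at most $\eta$, then it errs on any admissible instance with probability at most $\eta+\sqrt\eta/20$. This quantity is at most $0.628\sqrt\eta<0.363$.*

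**Theorem 4.3 (Meta-theorem on coupled instances).** *Let $(d_0,d_1,w)$ be random. Suppose that $(d_0,w)$ and $(d_1,w)$ are admissible, and that no output is acceptable for both $d_0$ and $d_1$. Let $Z$ be a random variable that determines $(d_0,w)$. Suppose that, with probability at least $0.999$ over $Z$, every set $E$ of at most $q$ pairs satisfies*
$$\Pr[d_1=d_0\text{ on }E\mid Z]\ge\pi .$$
*If some algorithm with $q$ strong queries has error at most $\eta$, then $\pi\le0.99\sqrt\eta<0.6$.*

### 4.2 Approximation Factor for Sublinear Algorithms

Let $p^*\le p<\frac12$ and put
$$a:=\frac{\gamma}{2p(1-p)}.$$
The condition $p\ge p^*$ is equivalent to $a\le\frac12$. Also $a\le9\gamma/4$, since $p(1-p)\ge\frac29$.

We plant two points $u,v$. Every other point $t$ has type $\mathsf A$ (near $u$), $\mathsf B$ (near $v$) or $\mathsf O$ (near neither). The *honest* values of $(w(u,t),w(v,t))$ for these types are $(1,2)$, $(2,1)$ and $(2,2)$, respectively. No type has honest value $(1,1)$, but corruption can still make the two responses look like independent noise.

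**Lemma 4.4 (Two-leg concealment).** *There is a joint law of a type $\tau$, bits $\xi_u,\xi_v$ and responses $y_u,y_v\in\{1,2\}$ with the following properties.*

*(i) The variables $\tau,\xi_u,\xi_v$ are independent. The types $\mathsf A,\mathsf B,\mathsf O$ have probabilities $a,a,1-2a$, and each bit equals $1$ with probability $p$.*

*(ii) A response whose bit is $0$ takes its honest value.*

*(iii) The responses $y_u,y_v$ are independent, and each equals $2$ with probability $p$.*

**Definition 4.5 (Hidden-pair instance).** *Let $d_0\equiv1$, $\lambda\in[1,\beta]$ and $k:=\lfloor n/50\rfloor$. Draw a uniformly random sequence $\mathcal M$ of $k$ disjoint ordered pairs, and let $(u,v)$ be a uniformly random member. Define $w$ as follows.*

- *Set $w=3$ on the pairs of $\mathcal M$.*
- *Independently for each $t\notin\{u,v\}$, draw a type $\tau_t$, bits $\xi_{ut},\xi_{vt}$ and responses $w(u,t),w(v,t)$ from Lemma 4.4.*
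- *Give every pair $e$ that has no bit yet an independent Bernoulli$(p)$ bit $\xi_e$. If $e$ is not in $\mathcal M$, set $w(e)=1+\xi_e$.*

*The planted metric has $d_1(u,v)=2\beta+\lambda$ and comes in two variants. Distances among points outside $\{u,v\}$ equal $1$, except as listed.*

| Variant | Pairs outside $\{u,v\}$ of length $\lambda$ | $d_1(u,t)$ for $\mathsf A,\mathsf B,\mathsf O$ | $d_1(v,t)$ for $\mathsf A,\mathsf B,\mathsf O$ |
|---|---|---|---|
| I (for $\lambda\le2$) | one $\mathsf A$ and one $\mathsf B$ endpoint | $\beta,\ \beta+\lambda,\ \beta+1$ | $\beta+\lambda,\ \beta,\ \beta+1$ |
| II | exactly one $\mathsf A$ endpoint | $\beta,\ \beta+\lambda,\ \beta+\lambda$ | $\beta+\lambda,\ \beta,\ \beta+1$ |

**Lemma 4.6 (The pair is hidden).** *In both variants, $d_1$ is a metric of diameter $2\beta+\lambda$, and $(d_0,w)$ and $(d_1,w)$ are admissible. Given $\mathcal M$, the responses outside $\mathcal M$ are independent, each equal to $2$ with probability $p$ and to $1$ otherwise. Given $(\mathcal M,w)$, the pair $(u,v)$ is uniform in $\mathcal M$.*

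When $\lambda=1$, a strong query reveals the planting only if it touches $u$ or $v$. When $\lambda>1$, it is also enough to hit an $\mathsf A$–$\mathsf B$ pair in Variant I, or a pair with exactly one $\mathsf A$ endpoint in Variant II. These three tasks give the three bounds below.

**Theorem 4.7 (Barriers above the threshold).** *Let $p^*\le p<\frac12$. Suppose an algorithm with $q$ strong queries $c$-approximates $\Delta$ with error at most $\eta$.*

*(i) If $c<2\beta+1$, then $q\ge\frac15\lfloor n/50\rfloor$.*

*(ii) If $c<\min\{2\beta+2,3\beta\}$, then $q\ge\min\left\{\frac{\ln(1/\eta)}{162\gamma^2},\frac{\ln n}{10}\right\}$.*

*(iii) If $c<3\beta$, then $q\ge\min\left\{\frac{\ln(1/\eta)}{18\gamma},\frac{\ln n}{10}\right\}$.*

### 4.3 Meta-Theorem Applications

Part (i) of the next statement is Theorem 4.8 of Anonymous (2026), restated for every fixed $p$. Part (ii) applies their dilation to a different baseline, and raises both of their bipartite thresholds by $1$.

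**Corollary 4.8 (Dilation bounds).** *Fix $p\in(0,\frac12)$.*

*(i) Approximating $\Delta$ within $c$ requires $\Omega(n^2)$ strong queries if $c<2$, and $\Omega(n)$ if $c<2\beta$.*

*(ii) Let $(U,V)$ be a partition with $|U|,|V|=\Theta(n)$. Approximating $\Delta_{\max}(U,V)$ within $c$ requires $\Omega(n^2)$ strong queries if $c<3$, and $\Omega(n)$ if $c<2\beta+1$.*

These bounds and Theorem 4.7(i) also apply to algorithms that return a pair, since one more strong query turns a pair into an estimate.

For 1-center we construct a single weak transcript that is consistent both with a hidden center and with hidden outliers.

**Theorem 4.9 (Certified 1-center).** *Let $\frac13\le p<\frac12$ and $c<\min\{3\beta,2\beta+2\}$. Computing a certified $c$-approximate 1-center with probability at least $\frac23$ requires $\Omega(\sqrt n)$ strong queries.*

*Proof of Theorem 2.1.* Querying all pairs gives $\Delta$ exactly. The largest of the $n-1$ distances from any one point is a 2-approximation. Together with Corollary 4.8(i), this proves the first two rows. Theorem 3.2 gives the remaining entries for $p<p^*$. For $p\ge p^*$, the lower bounds in rows three to five are Theorem 4.7. The upper bounds in rows three to six are the 2-approximation and the three parts of Theorem 3.4. ∎

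## A Related Work

The closest work is Anonymous (2026). From it we take the problems, the three-leg path behind Theorem 3.4, and the dilation and flagging argument behind Corollary 4.8. Corollary 3.5(iii) is a sampled form of their 1-center estimator, which combines one exact leg with one weak leg. Medians of weak distances to an anchor set go back to Bateni et al. (2024).

For $\alpha=1$, Pradhan et al. (2026) and Friggstad et al. (2026) give $(6+\varepsilon)$-approximations for $k$-center with $\mathrm{poly}(k,\log n)$ strong queries. Anand et al. (2026) approximate minimum spanning trees from corrupted distances alone. Their analysis uses two-leg paths that are clean with probability $(1-p)^2$. They also bound the corruption density on all large subsets simultaneously, as we do for Theorem 3.4(iii).

With exact distances, $O(n)$ queries give a 2-approximation of the diameter (Indyk, 1999) and a 3-approximation of the bipartite maximum (see Backurs et al., 2018). The metric with distances $1,2,3$ that underlies Corollary 4.8(ii) is the folklore tight example for the latter. The proof of Lemma 4.2 uses the standard second-moment computation for a planted spread set; see, for example, Mossel et al. (2022).

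## B Mathematical Setting and Definitions

**Metric objectives.** Let $\Delta_{\max}(U,V):=\max_{u\in U,v\in V}d(u,v)$ and $\Delta:=\Delta_{\max}(\mathcal X,\mathcal X)$. A $c$-approximation of either quantity $D$ is a number in $[D/c,D]$. Let $R(z):=\max_xd(z,x)$ and $R^*:=\min_zR(z)$, so that $\Delta\le2R^*$. A *certified $c$-approximate 1-center* is a pair $(\tilde z,\tilde R)$ with $R(\tilde z)\le\tilde R\le cR^*$.

**Distance access and query cost.** The metric is fixed first. The corrupted set is then $p$-random and independent of the algorithm's coins. The adversary chooses all weak responses, subject to (1) on clean pairs, and responses persist. Since the adversary may ignore corruptions, an algorithm for rate $p$ also handles smaller rates.

As in Bateni et al. (2024), Anand et al. (2026) and Friggstad et al. (2026), the adversary knows the metric and the whole corrupted set. Our lower bounds use this knowledge, but they fix all responses in advance. Our upper bounds also hold against adaptive adversaries.

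Algorithms know $\alpha$ and $p$. Their cost is the worst-case number of strong pair queries. Their error probability is the worst case over metrics and adversaries.

**Probability tools.** The median of $m$ numbers is the $\lceil m/2\rceil$-th smallest. At least half of the numbers are at most the median, and at least half are at least the median. We use three standard inequalities.

- *Hoeffding (1963).* A sum of $m$ variables in $[0,1]$, independent or sampled without replacement, deviates from its mean by $\varepsilon m$ or more in a given direction with probability at most $e^{-2\varepsilon^2m}$.
- *Chernoff.* A binomial variable with mean $\mu$ is at most $(1-\varepsilon)\mu$ with probability at most $e^{-\varepsilon^2\mu/2}$.
- *Harris (1960).* For decreasing events in independent bits, the probability of the intersection is at least the product of the probabilities.

## C Additional Details for Max-Rigidity

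### C.1 Proofs for the Two-Leg Estimator

*Proof of Lemma 3.1.* Fix $(x,y)$. For each $t\in S_{xy}$, the triangle inequality gives
$$\max\{d(x,t),\,d(y,t)/\kappa\}\ge\frac{d(x,y)}{1+\kappa}.$$
Designate a leg that attains this maximum. The choice depends only on the metric, and the $2m$ legs are distinct pairs. By Hoeffding's inequality, each of the following fails with probability at most $e^{-g^2m/8}\le\eta/(4n^2)$:

- (a) At most $(p+g/4)m$ designated legs are corrupted.
- (b) At least $(p+3g/4)m$ anchors have both legs clean.

For (b), the mean is $(1-p)^2m=(p+g)m$. By a union bound, (a) and (b) hold for all ordered pairs with probability at least $1-\eta/2$.

An anchor whose designated leg is clean has score at least $d(x,y)/((1+\kappa)\beta)$. By (a), fewer than $j$ scores are smaller than this value, which proves (i).

At most $j-1<(p+g/2)m$ scores are strictly below $Q_\kappa(x,y)$. By (b), at least $gm/4$ anchors have two clean legs and a score of at least $Q_\kappa(x,y)$. Since $w\le d$ on clean pairs, these anchors satisfy (ii). ∎

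*Proof of Theorem 3.2.* Apply Lemma 3.1 with $\kappa=1$. Part (ii) gives $Q_1(x,y)\le\Delta$ for every pair, so $\hat\Delta\le\Delta$. Part (i), applied to a pair at distance $\Delta$, gives $\Delta\le2\beta\hat\Delta$. ∎

### C.2 Proofs for Every Corruption Rate

*Proof of Lemma 3.3.* Fix $x$. Less than a $\gamma/8$ fraction of $Y_x$ is strictly closer to $x$ than $r(x)$. By Hoeffding's inequality, each of the following fails with probability at most $e^{-\gamma^2m'/32}\le\eta/(8n)$:

- Fewer than $\gamma m'/4$ points of $S_x$ are strictly closer to $x$ than $r(x)$.
- Fewer than $(p+\gamma/4)m'=(\frac12-\frac\gamma4)m'$ of the pairs $\{x,t\}$, $t\in S_x$, are corrupted.

Suppose both hold for every $x$. More than half of the pairs $\{x,t\}$ are then clean and have length at least $r(x)$. One of them has response at most $M(x)$, so $r(x)\le\beta M(x)$.

At least $m'/2$ responses are at least $M(x)$, and at least $\gamma m'/4$ of these are clean. They satisfy $d(x,t)\ge M(x)$. ∎

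*Proof of Theorem 3.4.* Fix $(u,v)\in U\times V$ attaining $\Delta_{\max}(U,V)$. Since $|U|,|V|\ge9$, we have $|N(u)|\ge\gamma|V|/9$ and $|N(v)|\ge\gamma|U|/9$. On the event of Lemma 3.3, $M\le\Delta_{\max}(U,V)$ and
$$\Delta_{\max}(U,V)\le2\beta M+d(s,t)\qquad\text{for all }s\in N(v),\ t\in N(u).\tag{2}$$
Each part below uses fresh randomness after the medians are computed.

(i) Query $\lceil81\gamma^{-2}\ln(4/\eta)\rceil$ independent uniform elements of $U\times V$, where an element $(s,s)$ has length $0$. Except with probability $\eta/4$, one of them lies in $N(v)\times N(u)$.

Next choose $x$ with $M(x)=M$, and query its distance to $\lceil4\gamma^{-1}\ln(4/\eta)\rceil$ independent uniform points of $S_x$. Except with probability $\eta/4$, one of these distances is at least $M$.

Return the longest queried pair, and let $D$ be its length. By (2), $\Delta_{\max}(U,V)\le(2\beta+1)D$.

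(ii) Fix a point $z$ and query its distance to $\lceil9\gamma^{-1}\ln(4/\eta)\rceil$ independent uniform points. Let $D$ be the largest answer, and return $\max\{M,D\}\le\Delta$. Except with probability $\eta/2$, the sample contains some $s\in N(v)$ and some $t\in N(u)$. Then $d(s,t)\le2D$, and (2) gives $\Delta\le2\beta M+2D$.

(iii) Draw a uniform subset $T\subseteq\mathcal X$ of size $b:=\lceil648\gamma^{-4}\ln(8/\eta)\rceil$. A *block* is a product $P\times P'$ of disjoint subsets of $T$, each of size at least $\gamma b/18$. Let $D$ be the largest median of $w$ over a block, and return $\max\{M,D\}$.

There are at most $3^b$ blocks. The probability that some block lacks a strict clean majority is at most
$$3^b\exp\!\big(-2(\gamma/2)^2(\gamma b/18)^2\big)=3^be^{-\gamma^4b^2/648}\le(3/24)^b\le\eta/8 .$$
Also, each of $T\cap N(u)$ and $T\cap N(v)$ has size at least $\gamma b/18$, except with probability $e^{-\gamma^2b/162}\le\eta/8$. Suppose none of these failures occurs.

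Every block has a clean pair whose response is at least its median, so $D\le\Delta$. If $N(u)$ meets $N(v)$, then (2) gives $\Delta\le2\beta M$. Otherwise $(T\cap N(v))\times(T\cap N(u))$ is a block. It contains a clean pair with response at most $D$, so (2) gives $\Delta\le2\beta M+\beta D$. ∎

### C.3 Max-Rigidity Applications

*Proof of Corollary 3.5.* (i) Let $(x,y)$ maximize $Q_1$. Draw $\lceil4g^{-1}\ln(2/\eta)\rceil$ independent uniform anchors from $S_{xy}$, query both legs of each, and return the longest leg. On the event of Lemma 3.1, this leg has length at least $\hat\Delta\ge\Delta/(2\beta)$, except with probability $\eta/2$.

(ii) Let $\tilde z$ minimize $\max_{y\ne z}Q_2(z,y)$ over $z$, and let $\tilde R$ be $3\beta$ times the minimum. Lemma 3.1(i) gives $R(\tilde z)\le\tilde R$. An optimal center $z^*$ satisfies $\max\{d(z^*,t),d(y,t)/2\}\le R^*$ for all $y,t$. By Lemma 3.1(ii), $Q_2(z^*,y)\le R^*$ for all $y\neq z^*$. Hence $\tilde R\le3\beta R^*$.

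(iii) Take $z$ and $D$ as in the proof of Theorem 3.4(ii), and return $(z,\,D+\beta M)$. Fix a point $y$ farthest from $z$. Except with probability $\eta/4$, the sample contains some $t\in N(y)$. On the event of Lemma 3.3 we then have
$$R(z)\le d(z,t)+d(t,y)\le D+\beta M\le(1+\beta)\Delta\le(2\beta+2)R^*.\qquad∎$$

## D Additional Details for Lower Bounds

### D.1 Proofs for the Meta-Theorem

*Proof of Lemma 4.2.* Condition on $\omega$, which fixes $d$. Let $P$ be the law of $C$ and $P'$ the law of $C\cup F$. Their likelihood ratio is
$$L(G):=\frac{P'(G)}{P(G)}=\mathbb E_F\big[p^{-|F|}\mathbf 1\{F\subseteq G\}\big].$$
Let $F'$ be an independent copy of $F$, and put $\theta:=(1-p)/p$. Then
$$\mathbb E_PL^2=\mathbb E\,p^{-|F\cap F'|}=\mathbb E\sum_{J\subseteq F}\theta^{|J|}\mathbf 1\{J\subseteq F'\}\le(1+\theta\sigma)^k\le e^{1/500}.$$
Since $\mathbb E_PL=1$, it follows that $\operatorname{Var}_PL\le1/400$.

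Consider the following adversary. On seeing the corrupted set $G$, it samples $w$ from its conditional law given $C\cup F=G$. If $P'(G)=0$, it answers $w=d$. This adversary is legal, because all violating pairs lie in $G$.

Let $f(G)\in[0,1]$ be the algorithm's error probability against this adversary given $G$. Then $\mathbb E_Pf\le\eta$. By Cauchy–Schwarz, the error on $(d,w)$ is
$$\mathbb E_{P'}f=\mathbb E_Pf+\mathbb E_P[f(L-1)]\le\eta+\sqrt{\eta/400}.$$
Now average over $\omega$. The numerical bounds use $\eta\le\frac13$. ∎

*Proof of Theorem 4.3.* Run the algorithm on $(d_0,w)$ and $(d_1,w)$ with the same coins. The first run, including its set $E$ of strong queries, is determined by $Z$ and the coins. By Lemma 4.2, with probability at least $1-0.363-0.001=0.636$, this run is correct and $Z$ satisfies the hypothesis.

Condition on any such $Z$ and coins. With probability at least $\pi$, the two metrics agree on $E$. The runs then coincide, and the second one errs. Applying Lemma 4.2 to $(d_1,w)$ gives $0.636\,\pi\le0.628\sqrt\eta$. ∎

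### D.2 Proofs of Lower Bounds

*Proof of Lemma 4.4.* Draw $\tau,\xi_u,\xi_v$ as in (i), and call a coordinate corrupted if its bit is $1$. The following four cases partition the outcomes.

1. *Every coordinate with honest value $2$ is corrupted.* Output $(1,1)$. This case has probability
$$2ap+(1-2a)p^2=p^2+\gamma=(1-p)^2.$$
2. *The type is $\mathsf O$ and nothing is corrupted.* Output $(2,2)$. This case has probability $(1-2a)(1-p)^2=p^2-\gamma^2/p$. In particular, $\gamma^2/p\le p^2$.
3. *The type is $\mathsf A$ or $\mathsf B$ and nothing is corrupted.* Output the honest values.
4. *Exactly one coordinate is corrupted, and the other has honest value $2$.* This case has probability $\phi:=(2-2a)p(1-p)\ge p^2$. Keep the clean coordinate at $2$. Set the corrupted one to $2$ with probability $\gamma^2/(p\phi)\le1$, and to $1$ otherwise.

Property (ii) holds in every case. The output $(1,1)$ has probability $(1-p)^2$, and $(2,2)$ has probability $p^2$. The construction is symmetric under exchanging $u$ with $v$ and $\mathsf A$ with $\mathsf B$. So $(1,2)$ and $(2,1)$ each have probability $p(1-p)$, which proves (iii). ∎

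*Proof of Lemma 4.6.* **Metric.** Add to $\mathcal X\setminus\{u,v\}$ one auxiliary point of type $\mathsf A$ and one of type $\mathsf B$, with distances given by the same rule. These distances form a metric: in Variant I they lie in $[1,2]$, and in Variant II they form an ultrametric.

Join $u$ to all $\mathsf A$ points and $v$ to all $\mathsf B$ points by edges of length $\beta$. Points of the same type are at distance $1<2\beta$, so passing through $u$ or $v$ never shortens a path. The shortest-path metric, restricted to $\mathcal X$, is therefore exactly $d_1$. Its diameter is $2\beta+\lambda$.

**Distribution.** Condition on $\mathcal M$ and $(u,v)$. By Lemma 4.4(iii), the responses outside $\mathcal M$ are independent and have the stated law. This law does not depend on $(u,v)$, so $(u,v)$ remains uniform in $\mathcal M$ given $w$.

**Admissibility.** A uniform matching of $k$ pairs contains a given matching of $i\le k$ pairs with probability
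$$\prod_{h=0}^{i-1}\frac{2(k-h)}{(n-2h)(n-2h-1)}\le\sigma^i,\qquad\text{where }\sigma:=\frac{2k}{(n-2k)^2}.$$
The same bound holds for a uniform matching of $k-1$ pairs on $n-2$ points. Both matchings are negligible, because $k\sigma\le2/48^2$ and $(1-p)/p\le2$.

For $(d_0,w)$, let $F$ be the set of pairs in $\mathcal M$. Let $C$ consist of the pairs with $w=2$, together with an independent $p$-random subset of $F$. Given $F$, the set $C$ is $p$-random, and every violating pair lies in $C\cup F$.

For $(d_1,w)$, take $\omega=(u,v,(\tau_t)_t)$ and $C=\{e:\xi_e=1\}$, and let $F$ consist of the other $k-1$ pairs of $\mathcal M$. By Lemma 4.4(i), given $\omega$, the set $C$ is $p$-random and independent of $F$. By Lemma 4.4(ii), a pair outside $C\cup F$ is of one of three kinds:

- response $1$ and length in $\{1,\lambda,\beta\}\subseteq[1,\beta]$;
- response $2$ and length in $\{\beta+1,\beta+\lambda\}\subseteq[2,2\beta]$;
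- response $3$ and length $2\beta+\lambda\in[3,3\beta]$.

None of these is violating. ∎

*Proof of Theorem 4.7.* We apply Theorem 4.3 with $Z=(\mathcal M,w)$. The acceptable outputs for $d_0$ and $d_1$ are disjoint whenever $c<2\beta+\lambda$. For a set $E$ of at most $q$ pairs, let $T$ be its set of endpoints, so that $|T|\le2q$.

(i) Take $\lambda=1$. Then $d_1=d_0$ on $E$ unless $T$ meets $\{u,v\}$. Since $T$ meets at most $2q$ members of $\mathcal M$, we may take $\pi=1-2q/k$. The bound $\pi<0.6$ gives $q\ge k/5$.

For (ii) and (iii) we may assume $q\le\frac1{10}\ln n$. We first show that, however $T$ is chosen from $Z$, the types on $T$ are nearly distributed according to their prior.

The *pattern* of a pair $(x,x')\in\mathcal M$ that avoids $T$ is $y=(w(x,t),w(x',t))_{t\in T}$. For fixed $T$ and $\mathcal M$, these patterns are independent and have a common product law $\mu$. Every pattern satisfies
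$$\mu(y)\ge p^{4q}\ge3^{-4q}\ge n^{-1/2}.$$
The number of pairs that avoid $T$ and have pattern $y$ is thus binomial, with mean at least $(k-2q)\mu(y)=\Omega(\sqrt n)$. By Chernoff's bound, it is at least $0.99k\mu(y)$ except with probability $e^{-\Omega(\sqrt n)}$. There are only $e^{O(\log^2n)}$ choices of $(T,y)$. So with probability $1-o(1)$ over $Z$, the bound holds for all of them. Fix such a $Z$.

Given $Z$ and $(u,v)$, the types are independent. The law of $\tau_t$ is the conditional law of $\tau$ in Lemma 4.4, given the responses $(w(u,t),w(v,t))$. Let $\mathcal N$ be the event that the types on $T$ assign length $1$ to every pair of $E$. Write $\Pr_0$ for probability under independent draws from Lemma 4.4, one for each $t\in T$. Since $(u,v)$ is uniform in $\mathcal M$,
$$\Pr[d_1=d_0\text{ on }E\mid Z]\ \ge\ \sum_y0.99\,\mu(y)\Pr\nolimits_0[\mathcal N\mid y]\ =\ 0.99\Pr\nolimits_0[\mathcal N].$$
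By Theorem 4.3, any lower bound on $\Pr_0[\mathcal N]$ that is valid for all $E$ is at most $\sqrt\eta$.

In both variants, $\mathcal N$ holds if $T$ has no point of type $\mathsf A$. As $a\le\frac12$,
$$\Pr\nolimits_0[\mathcal N]\ge(1-a)^{2q}\ge e^{-4aq}.\tag{3}$$

(ii) Use Variant I with $\lambda=\min\{2,\beta\}$. Here $\mathcal N$ also holds if every pair of $E$ has an endpoint of type $\mathsf O$. For a single pair, this event has probability $1-4a^2$ and is decreasing in the bits $\mathbf 1\{\tau_t\ne\mathsf O\}$.

If $a\le\frac14$, Harris's inequality gives $\Pr_0[\mathcal N]\ge(1-4a^2)^q\ge e^{-8a^2q}$. If $a>\frac14$, then (3) gives $\Pr_0[\mathcal N]\ge e^{-16a^2q}$. In both cases $e^{-16a^2q}\le\sqrt\eta$, so
$$q\ge\frac{\ln(1/\eta)}{32a^2}\ge\frac{\ln(1/\eta)}{162\gamma^2}.$$

(iii) Use Variant II with $\lambda=\beta$. By (3), $e^{-4aq}\le\sqrt\eta$. Hence $q\ge\ln(1/\eta)/(8a)\ge\ln(1/\eta)/(18\gamma)$. ∎

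### D.3 Lower Bound Applications

*Proof of Corollary 4.8.* For (i), let $d_0\equiv1$, let $\mathcal K$ be the set of all pairs, and put $h=2$. For (ii), let $d_0$ equal $1$ across the partition and $2$ within each side, let $\mathcal K$ be the set of cross pairs, and put $h=3$. In both cases $K:=|\mathcal K|=\Theta(n^2)$.

Fix $\lambda\in\{1,\beta\}$ and draw $e\in\mathcal K$ uniformly. Raise the length of $e$ to $h$. The result is a metric, because every two-leg path between the endpoints of $e$ has length $h$. Then add $(\lambda-1)|f\cap e|$ to the length of every pair $f$. Adding nonnegative weights at endpoints preserves the triangle inequality, so this gives a metric $d_1$. Its objective value is $h':=h+2(\lambda-1)$, while that of $d_0$ is $1$.

Draw an independent $p$-random set $C$, and let $G:=(C\cap\mathcal K)\cup\{e\}$. Set $w=h'$ on $G$ and $w=d_0$ elsewhere. The instance $(d_0,w)$ is admissible with $F=\{e\}$, taking $k=1$ and $\sigma=1/K$. The instance $(d_1,w)$ is admissible with $\omega=e$ and $F=\emptyset$, because $w(e)=d_1(e)$ and $d_0\le d_1\le\beta d_0$ outside $e$.

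Given $w$, the pair $e$ is uniform in $G$. Also $|G|\ge pK/2$ with probability $1-o(1)$. A fixed pair changes length for at most $\nu$ choices of $e$, where $\nu=1$ if $\lambda=1$ and $\nu=2n$ otherwise.

For $c<h'$, Theorem 4.3 therefore applies with $Z=w$ and $\pi=1-2q\nu/(pK)$. It gives $q\ge pK/(5\nu)$. The two choices of $\lambda$ yield the stated bounds. ∎

*Proof of Theorem 4.9.* It suffices to treat $p=\frac13$. Put $\lambda:=\min\{2,\beta\}$, so that $c<2\beta+\lambda$. Let $\ell:=\lfloor\sqrt n/40\rfloor$, and suppose that an algorithm with error at most $\frac13$ makes $q\le\ell/40$ strong queries.

**The common transcript.** Draw a uniform $\ell$-subset $\Lambda\subseteq\mathcal X$. Independently, give each pair $e$ a fair label, *short* or *long*, and a Bernoulli$(\frac13)$ bit $\xi_e$. Let $d_0$ equal $\lambda$ on short pairs and $2$ on long pairs. It is a metric because its values lie in $[1,2]$.

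If $\xi_e=0$, set $w(e)=1$ for a short pair and $w(e)=2$ for a long pair. These responses satisfy (1). If $\xi_e=1$, set $w(e)=3$ when $e$ meets $\Lambda$, and $w(e)=1$ otherwise. Given $\Lambda$, the responses on pairs that meet $\Lambda$ are independent and uniform in $\{1,2,3\}$.

**A hidden center.** Draw $z$ uniformly from $\mathcal X\setminus\Lambda$. Obtain $d_1$ from $d_0$ by setting all distances from $z$ to $1$. This is a metric with $R^*=1$.

To see that $(d_1,w)$ is admissible, let $\omega$ consist of $z$ and the labels of the pairs that avoid $z$. A pair that avoids $z$ belongs to $C$ if $\xi_e=1$. A pair that contains $z$ belongs to $C$ if it is long and $\xi_e=0$, which also has probability $\frac13$. Let $F:=\{\{z,x\}:x\in\Lambda\}$.

Given $\omega$, the set $C$ is $\frac13$-random and independent of $F$. The set $F$ is negligible, with $k=\ell$ and $\sigma=\ell/(n-1)$. A pair outside $C\cup F$ that contains $z$ has response $1$, and one that avoids $z$ has $\xi_e=0$. Neither is violating.

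**Hidden outliers.** Draw a uniform two-element subset $H\subseteq\Lambda$. Obtain $d_2$ from $d_0$ by changing the length of each pair $e$ that meets $H$:

- to $2\beta$ if $w(e)=2$;
- to $2\beta+\lambda$ if $w(e)=3$;
- to one of these two values, chosen by an independent fair coin, if $w(e)=1$.

The new lengths differ by at most $\lambda$, and all old lengths lie in $[\lambda,2]$. So triangles with one vertex in $H$ satisfy the triangle inequality. Triangles with two vertices in $H$ satisfy it because $\lambda\le2\beta$. Hence $d_2$ is a metric.

Take $\omega=(\Lambda,H,d_2)$. A pair that meets $H$ is violating only if $w(e)=1$. Given either value of $d_2(e)$, this has probability $\frac13$, independently across pairs. Any other pair is violating only if $\xi_e=1$. Thus $(d_2,w)$ is admissible with $F=\emptyset$.

**The contradiction.** Run the algorithm on $(d_0,w)$. Let $T$ be the set of endpoints of its strong queries, and let $(\tilde z,\tilde R)$ be its output.

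With the same coins, the run on $(d_1,w)$ is identical unless $z\in T$, which has probability at most $2q/(n-\ell)=o(1)$. By Lemma 4.2,
$$\Pr[\tilde R\le c]\ge0.637-o(1).$$

For $x\in\Lambda$ and $y\ne x$, let $\psi(x,y)$ equal $\frac12$, $1$ or $0$ according as $w(x,y)$ equals $1$, $2$ or $3$. Put $\psi(x,x)=1$. When $x\in H$, this is the conditional probability that $d_2(x,y)\ne2\beta+\lambda$. By Hoeffding's inequality and a union bound over $y$, with probability $1-o(1)$,
$$\sum_{x\in\Lambda}\psi(x,y)\le0.51\,\ell\qquad\text{for every }y\in\mathcal X.\tag{4}$$

Condition on any $(\Lambda,d_0,w)$ and coins for which $\tilde R\le c$ and (4) holds. The set $H$ is still uniform, so it meets $T$ with probability at most $4q/\ell\le0.1$. The probability that neither point of $H$ is at $d_2$-distance $2\beta+\lambda$ from $\tilde z$ is
$$\frac1{\ell(\ell-1)}\sum_{\substack{x,x'\in\Lambda\\ x\ne x'}}\psi(x,\tilde z)\,\psi(x',\tilde z)\le\frac{0.51^2\,\ell}{\ell-1}\le0.27 .$$

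So with conditional probability at least $0.63$, the run on $(d_2,w)$ also outputs $(\tilde z,\tilde R)$, while under $d_2$ we have $R(\tilde z)=2\beta+\lambda>\tilde R$. The algorithm therefore errs on $(d_2,w)$ with probability at least $0.63\,(0.637-o(1))>0.363$. This contradicts Lemma 4.2. ∎
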